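# Global Optimality in Information Laundering: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information laundering protects a deployed model by randomizing its queries and its responses. The known theory gives necessary conditions for an optimal pair of randomizations, but their solutions can be exponentially worse than optimal. We study the global optimum. For every finite model whose response to each query has entropy at most $h$, we compute in polynomial time a design within $h/2+O(\log(2+h))$ of the optimum. We show that the coefficient $1/2$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For deterministic models we reach any prescribed accuracy. If in addition no label is frequent, we identify the optimal value and an explicit design up to a polynomially small error.

## 1. Introduction

Alice owns a trained model and answers queries from Bob, who may be trying to copy it. Wang, Xiang, Gao and Ding [1] proposed that she place one random kernel before the model and another after it. The kernels should minimize the Kullback–Leibler (KL) divergence from the authentic service plus the weighted mutual information across each kernel.

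The main theorem of [1] gives two fixed-point equations that an optimal pair must satisfy. The objective is not convex, and these equations do not single out its minimum. For example, they are always solved by ignoring the query and sampling from the marginal law of the response. For a balanced classifier with $k$ labels this costs $\log k$, whereas we will see that the optimum is $\log\log k+O(1)$. This leaves a basic question.

*(Q1) What is the globally optimal tradeoff, and what kind of design attains it?*

We find that a good design coordinates the two kernels. It discards most queries, and it uses the remaining ones to transmit a response through the model. Choosing how to transmit is a combinatorial problem, which raises a second question.

*(Q2) How close to the global optimum can an efficient algorithm get?*

To leading order, the answer is half the entropy of the model's own randomness, whatever the alphabet sizes.

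### 1.1 Related Work

Besides the fixed-point equations, [1] proposes an iterative algorithm. Its global optimality theorem concerns only a deterministic model with a single kernel, which is a convex problem. We know of no earlier global guarantee or hardness result for the joint problem.

Model extraction was studied by Tramèr et al. [2]. Later treatments of defenses include a bilevel formulation [3] and a statistical framework for model privacy [4]. They optimize different objectives. Section 3.3 discusses the work on which our techniques build.

### 1.2 Contributions and Outline

We make three contributions. First, for every model, we locate the global optimum through two convex programs and round their solutions to a design (Theorem 1). Second, we prove that the error of this method is optimal up to a logarithmic term (Theorem 2). Third, for deterministic models, we give an approximation scheme and an explicit asymptotic solution (Theorem 3).

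Section 2 states the problem. Section 3 treats general models, Section 4 treats deterministic models, and Section 5 concludes. The proofs are in the Appendix.

## 2. Formulation

### 2.1 Background

A *model* is a kernel $W$ from a finite query set $\mathcal X$ to a finite response set $\mathcal Y$. The query $X$ has a known law $\mu$ of full support.

**Definition 1 (Design).** A design is a pair of kernels $A$ on $\mathcal X$ and $B$ on $\mathcal Y$. It defines the Markov chain
$$X\xrightarrow{A}\tilde X\xrightarrow{W}\tilde Y\xrightarrow{B}Y,$$
whose effective kernel is written $AWB$.

The kernels $W,A,B$ are called $K_*,K_1,K_2$ in [1]. The objective introduced there is
$$L(A,B)=D(W\|AWB)+\beta_1I(X;\tilde X)+\beta_2I(\tilde Y;Y),\tag{1}$$
where the divergence is averaged over $X\sim\mu$. Its global minimum is denoted by $L^*$.

### 2.2 Notation

Logarithms are natural. The weights $\beta_1,\beta_2>0$ are arbitrary but fixed, and $\beta=\beta_1+\beta_2$. The letter $C$ and the constants in $O(\cdot)$ depend only on these weights, and $C$ may change between occurrences.

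Let $Y_*\sim W(\cdot|X)$ be the authentic response and $\nu$ its law. Put
$$h=\max_xH(W(\cdot|x)),\qquad \lambda=\log(2+h),\qquad \Lambda=\mathbb E\log\Big(1+\log\frac1{\nu(Y_*)}\Big).$$
Thus $h=0$ for deterministic models, and $h\le\log d$ if each query has at most $d$ possible responses.

In computational statements the weights are rational, $\mu$ and $W$ are given as rational tables, and real quantities are evaluated to sufficient precision.

## 3. Globally Near-Optimal Laundering

### 3.1 The Gating Principle

Our designs forward a query with probability inversely proportional to its description length.

**Definition 2 (Gated design).** Let $\phi:\mathcal X\times\mathcal Y\to\mathcal X$ be a map, $q$ a subprobability vector on $\mathcal X$, and $B_0$ a kernel on $\mathcal Y$. The design $\mathrm{Gate}(\phi,q,B_0)$ acts as follows.

- On query $x$, draw $y\sim W(\cdot|x)$ and set $u=\phi(x,y)$. Submit $u$ with probability $c(u)=1/(1+\log(1/q(u)))$. Otherwise submit a fixed query.
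- Apply $B_0$ to the model's output with probability $1/(2+h)$. Otherwise return a fixed response.

We obtain $\phi,q,B_0$ from two convex programs. The first is the input-only problem of [1]:
$$L_{\rm in}=\min_A\ D(W\|AW)+\beta_1I(X;\tilde X).\tag{2}$$
The second treats each response $y$ in the support of $\nu$ as a message to be sent through $W$:
$$\kappa=\min\sum_y\nu(y)\log\frac1{g_y},\qquad g_y=\sum_{u,v}W(v|u)\,w_y(u,v).\tag{3}$$
The minimum is over probability vectors $\pi_y$ on $\mathcal X$ and numbers $w_y(u,v)$ satisfying
$$0\le w_y(u,v)\le\pi_y(u),\qquad \sum_{y,u}w_y(u,v)\le1\quad\text{for every }v\in\mathcal Y.$$
Set $R=\min\{L_{\rm in},\Lambda+\kappa\}$.

### 3.2 The Optimal Solution

**Algorithm 1 (Gated laundering).**

1. Solve (2) and (3) within additive error 1, obtaining $A$ and $(\pi,w)$.
2. *First candidate.* Let $P(u|x,y)\propto A(u|x)W(y|u)$. Draw independent unit exponential variables $E_u$, and set $\phi(x,y)=\arg\min_uE_u/P(u|x,y)$. Let $N(u)$ be the rank of $E_u/(\mu A)(u)$ in increasing order. Form $\mathrm{Gate}(\phi,1/(2N^2),\mathrm{id})$.
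3. *Second candidate.* Let $t_y(u)=\sum_vW(v|u)w_y(u,v)$, and draw $u_y\sim t_y/g_y$ independently for each $y$. Set $\phi(x,y)=u_y$, and let $q$ be the law of $u_{Y_*}$. Let $B_0(y|v)\propto g_yw_y(u_y,v)/t_y(u_y)$, with an arbitrary row if all these weights vanish. Form $\mathrm{Gate}(\phi,q,B_0)$.
4. Repeat steps 2 and 3 a total of $O(\log(2|\mathcal Y|))$ times, and return the candidate with the smallest $L$.

**Theorem 1.** *The following hold for every model and query law.*

*(a) The global optimum satisfies*
$$R-\frac h2-\frac\lambda2-C\ \le\ L^*\ \le\ R+3\lambda+C.$$
*Algorithm 1 runs in polynomial time, and with probability at least $2/3$ its output satisfies*
$$L\le L^*+\frac h2+4\log(2+h)+C.$$

*(b) Explicitly, $\Lambda-\lambda-C\le L^*\le\Lambda+h+\lambda+C$.*

*(c) Deleting the term $\beta_2I(\tilde Y;Y)$ from (1) lowers its minimum by at most $3\lambda+C$.*

The factor $1/2$ arises as follows. To an optimal design we attach a number $\eta\in[0,h]$, which measures how much response randomness it leaves to the model and the output kernel. Up to logarithmic terms, the first candidate loses at most $h-\eta$ and the second at most $\eta$. The next theorem shows that no efficient method does substantially better.

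**Theorem 2.** *There is a constant $C$ such that the following holds for every fixed $h_0>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every instance with $h\le h_0$ and with probability at least $2/3$, a design satisfying*
$$L\le L^*+\frac{h_0}2-3\log(2+h_0)-C.$$

Under this assumption, the best additive error achievable in polynomial time is therefore $h/2\pm O(\log(2+h))$. The lower bound applies in particular to any polynomial-time implementation of the iteration in [1].

### 3.3 Further Discussions on Related Work

**Information bottleneck: one kernel instead of two.** Erasure encoders attain the bottleneck curve for deterministic targets [5], and gating is in the same spirit. Bruno and Vaccaro [6] proved that the bottleneck and the privacy funnel are NP-hard, with inverse-polynomial additive gaps. Theorem 2 concerns a different objective, and its gap grows with $h$.

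**One-shot coding: the rounding tools.** The constraints of (3) are those of the non-signaling coding program of Matthews [7], whose rounding was analyzed by Barman and Fawzi [8]. We reweight the sampling to handle a logarithmic objective. The exponential race in step 2, and the rank bound used to analyze it, come from Li and El Gamal [9] and Li and Anantharam [10].

**Label cover: the source of hardness.** Our reduction uses Feige's idea of testing agreement among many provers [11]. It also uses randomly shifted copies of vertices, as in the reduction of Makarychev, Manokaran and Sviridenko for quadratic assignment [12].

## 4. Special Case: Deterministic Models

Suppose that the model returns $f(x)$. Let $r$ be the law of $f(X)$ on its $k$ possible labels, and put
$$\ell_z=\log(1/r_z),\qquad \gamma=\frac{\min(\beta_1,\beta_2)}{64\beta}.$$
For a nonnegative vector $c$, write $\mathrm{Ent}(c)=\sum_zr_zc_z\log\big(c_z/\sum_yr_yc_y\big)$. In this setting the constant error of Theorem 1 can be removed.

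**Theorem 3.** *(a) For every deterministic model and every $\varepsilon>0$, a design with $L\le L^*+\varepsilon$ can be found in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length.*

*(b) There is $\delta_0>0$, depending only on the weights, such that the following holds when $\delta=\max_zr_z\le\delta_0$. The system*
$$\frac1{c_z}=\beta_1\log\frac{1-M}{r_z(1-c_z)}+\beta_2\log\frac M{r_zc_z},\qquad M=\sum_zr_zc_z,\tag{4}$$
*has exactly one solution $c\in(0,1)^k$. It satisfies $|L^*-\Phi(c)|\le C\delta^\gamma$, where*
$$\Phi(c)=\sum_zr_z\Big(\log\frac1{c_z}+\beta\ell_zc_z\Big)+\beta_1\mathrm{Ent}(1-c)-\beta_2\mathrm{Ent}(c).\tag{5}$$
*Consequently,*
$$L^*=1+\log(\beta_1+\beta_2)+\sum_zr_z\log\log\frac1{r_z}+O\Big(\frac1{\log(1/\delta)}\Big).\tag{6}$$
*For uniform labels, $L^*=1+\log(\beta\log k)+O(k^{-\gamma})$.*

The proof of (b) gives an explicit design within $C\delta^\gamma$ of optimal. Alice lets the two rarest labels share one internal symbol, which frees a symbol to mean "discarded". She transmits label $z$ with probability $c_z$ and otherwise sends the freed symbol. The output kernel answers that symbol with a draw from $(r_zc_z/M)_z$.

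This coordination matters. Take $f$ to be the identity on $k$ uniform labels, and let both kernels be symmetric randomized response with diagonal entries $a$ and $b$. Fano's inequality gives
$$L\ge-\log\Big(ab+\frac1{k-1}\Big)+(\beta_1a+\beta_2b)\log k-C\ge2\log\log k-C.$$
So every symmetric design is asymptotically at least twice as costly as the optimum, although the problem itself is symmetric.

## 5. Conclusion and Further Remarks

We have replaced necessary conditions for optimal laundering with global guarantees, and determined how accurate an efficient guarantee can be. The results also bear on a question in [1] about the relative importance of the two kernels. In general, the output penalty adds at most $O(\log(2+h))$ to the optimum. For deterministic models without frequent labels, only the sum $\beta_1+\beta_2$ matters in the limit.

Our results concern objective (1) with fixed weights, and do not bound the number of queries an extraction attack needs. We have not optimized $\gamma$ or $\delta_0$. It remains open whether the dependence on $1/\varepsilon$ in Theorem 3(a) can be made polynomial.

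## Appendix

Notation introduced in a subsection is local to it. We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_P\varphi\le D(P\|Q)+\log\mathbb E_Qe^\varphi.\tag{DV}$$

### A. Proof of Theorem 1

**Lemma 1.** *With $U=\phi(X,Y_*)$, the design $\mathrm{Gate}(\phi,q,B_0)$ satisfies*
$$L\le\mathbb E\log\frac1{c(U)}+\mathbb E\log\frac1{(WB_0)(Y_*|U)}-H(Y_*|X,U)+\lambda+2\beta.$$

*Proof.* Describe $\tilde X$ using weight $1/2$ for a discarded query and weight $q(u)/2$ for a forwarded $u$. This gives
$$H(\tilde X)\le\log2+\mathbb E\big[c(U)\log(1/q(U))\big]\le2.$$
Hence $I(X;\tilde X)\le2$ and $H(\tilde Y)\le2+h$. Convexity of mutual information in the kernel then gives $I(\tilde Y;Y)\le1$.

For $u=\phi(x,y)$, the effective kernel at $(x,y)$ is at least
$$\Pr(U=u|X=x)\,c(u)\,(WB_0)(y|u)\,e^{-\lambda}.$$
Substitute this into the divergence, and note that $W(y|x)/\Pr(U=u|X=x)=\Pr(Y_*=y|X=x,U=u)$. ∎

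**A decomposition of the objective.** Fix a design $(A,B)$ with finite objective, and put $V=WB$ and $q_0=\mu A$. Define a law of $(X,U,Y_*)$ by
$$P(x,u,y)=\mu(x)W(y|x)\frac{A(u|x)V(y|u)}{(AV)(y|x)}.$$
Expectations, entropies and conditional divergences involving $U$ refer to $P$. The term $I(X;\tilde X)$ still refers to the design. Put
$$a=D(P_{U|X}\|A)+\beta_1I(X;\tilde X),\qquad b=D(P_{Y_*|XU}\|V),\qquad\eta=H(Y_*|X,U)\le h.$$
By the chain rule, every kernel $V'$ satisfies
$$D(W\|AV')\le D(P_{U|X}\|A)+D(P_{Y_*|XU}\|V'),\tag{7}$$
with equality for $V'=V$. So $a+b$ is the sum of the first two terms of (1). Also,
$$\mathbb E\log(1/V(Y_*|U))=b+\eta.$$

Let $G(x,u)=1+\log(1+P(u|x)/q_0(u))$. Applying (DV) with reference $\mu\times q_0$ gives $\mathbb E\,G(X,\tilde X)\le2+I(X;\tilde X)$. Applying it again, with the law of $(X,\tilde X)$ as reference, gives
$$\mathbb E\log G(X,U)\le D(P_{U|X}\|A)+\log\big(2+I(X;\tilde X)\big)\le a+C.\tag{8}$$

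**The lower bounds.** We compare the design with each of the two programs.

For (2), let $A'=AP_{X|U}$, with undefined rows of $P_{X|U}$ chosen arbitrarily. Its mutual information is at most that of $A$, and $A'W=AV'$ for $V'=P_{X|U}W$. Data processing gives
$$D(P_{Y_*|U}\|V')\le\mathbb E\log\frac{P(Y_*|X,U)}{W(Y_*|X)}\le h-\eta.$$
Moreover $D(P_{Y_*|XU}\|V')=I(X;Y_*|U)+D(P_{Y_*|U}\|V')$. The same identity for $V$ shows that $I(X;Y_*|U)\le b$. By (7),
$$L_{\rm in}\le a+b+h-\eta.\tag{9}$$

For (3), let $\pi_y$ be the point mass at a maximizer of $V(y|\cdot)$, and let $w_y(u,v)=\pi_y(u)B(y|v)$. This is feasible and has $g_y=\max_uV(y|u)$. Using it for $B$, and also for the identity kernel, gives
$$\kappa\le\min\{b+\eta,\ h\}.\tag{10}$$

To bound $\Lambda$, define
$$\rho=\frac{q_0(U)W(Y_*|X)V(Y_*|U)}{\nu(Y_*)P(U|X)},\qquad\xi=\log\frac{1+\rho}{W(Y_*|X)V(Y_*|U)}\ge0.$$
Bounding $P(y|x,u)$ by 1 and summing over $x$ gives $\mathbb E\rho\le\sum_{u,y}q_0(u)V(y|u)=1$. Hence $\mathbb E\xi\le1+2h+b$. The definitions also give
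$$1+\log(1/\nu(Y_*))\le G(X,U)+\xi\le G(X,U)(1+\xi).$$
By (8) and Jensen's inequality,
$$\Lambda\le a+\log(2+2h+b)+C.\tag{11}$$
Since $\log(2+2h+b)\le\lambda+b/2+\log2$, this proves the lower bound in (b).

If $b\le2h$, the logarithm in (11) is at most $\lambda+\log4$, and we use $\kappa\le b+\eta$. If $b>2h$, we use $\kappa\le h\le b/2$ and the preceding bound on the logarithm. In both cases,
$$\Lambda+\kappa\le a+b+\eta+\lambda+C.\tag{12}$$
Averaging (9) and (12) gives $R\le L(A,B)+h/2+\lambda/2+C$. This is the lower bound in (a).

**The first candidate.** We analyze step 2 for the general law $P$ above, with $B_0=B$. Algorithm 1 is the case $B=\mathrm{id}$.

Write $\omega=(E_u)_u$ and $U=\phi(X,Y_*)$. Averaged over $\omega$, the triple $(X,U,Y_*)$ has law $P$. For a probability vector $p$, let $N_p(u)$ be the rank of $E_u/p(u)$. Then
$$\mathbb E[N_p(U)\mid X=x,Y_*=y,U=u]\le1+\frac{P(u|x,y)}{p(u)}.\tag{13}$$
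Indeed, the winning time $T=E_u/P(u|x,y)$ is unit exponential and independent of the winner. Given $T$, each other $E_v$ stochastically dominates a unit exponential variable. So $v$ precedes $u$ with probability at most $p(v)TP(u|x,y)/p(u)$. Summing over $v$ and averaging over $T$ proves (13).

Let $\sigma=P(U|X,Y_*)/P(U|X)$ and $J=I(U;Y_*|X)\le h$. Since $\mathbb E(1/\sigma)\le1$, we have $\mathbb E\log(1+\sigma)\le J+1$. Also $1/c(U)\le2(1+\log N_{q_0}(U))$. Jensen's inequality, (13) and (8) now give
$$\mathbb E\log\frac1{c(U)}\le\log2+\mathbb E\log\Big[G(X,U)\big(1+\log(1+\sigma)\big)\Big]\le a+\lambda+C.$$

Given $(X,\omega)$, the rank $N'=N_{P(\cdot|X)}(U)$ determines $U$. By (13), $\mathbb E\log N'\le J+1$. The weights $n^{-1-1/(1+h)}/(2+h)$, $n\ge1$, sum to at most 1, so
$$H(U|X,\omega)\le H(N')\le\Big(1+\frac1{1+h}\Big)(J+1)+\lambda\le J+2+\lambda.$$
Therefore $H(Y_*|X,U,\omega)=H(Y_*|X)-H(U|X,\omega)\ge\eta-2-\lambda$. Averaging Lemma 1 over $\omega$ yields
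$$\mathbb E_\omega L\le a+b+3\lambda+C.\tag{14}$$
For Algorithm 1 this is at most $L_{\rm in}+3\lambda+C$. Applied to a design that minimizes the first two terms of (1), it proves (c).

**The second candidate.** Write
$$z_y(v)=\frac{g_yw_y(u_y,v)}{t_y(u_y)},\qquad s(v)=\sum_yz_y(v),\qquad p_y(v)=\frac{W(v|u_y)z_y(v)}{g_y}.$$
Then $p_y$ is a probability vector determined by $u_y$. By Jensen's inequality,
$$(WB_0)(y|u_y)=g_y\sum_v\frac{p_y(v)}{s(v)}\ge\frac{g_y}{\sum_vp_y(v)s(v)}.$$
The last denominator has mean at most 2, for the following two reasons.

- The terms $z_{y'}$ with $y'\ne y$ are independent of $p_y$, and $\sum_{y'}\mathbb Ez_{y'}(v)\le\sum_{y',u}w_{y'}(u,v)\le1$.
- The term $z_y(v)$ is at most $g_y\pi_y(u_y)/t_y(u_y)$ for every $v$, and this quantity has mean at most 1.

Thus $\mathbb E\log(1/(WB_0)(y|u_y))\le\log(2/g_y)$. Since $q(u_y)\ge\nu(y)$, Lemma 1 gives
$$\mathbb EL\le\Lambda+\kappa+\lambda+C.$$
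With (14) and $\kappa\le h$, this proves the upper bounds in (a) and (b).

**Running time.** Programs (2) and (3) minimize convex functions over explicit polytopes. Average each feasible point with a uniform one, namely uniform $A$, or uniform $\pi_y$ with $w\equiv1/(|\mathcal X||\mathcal Y|)$. This costs at most $\log2$ and makes the objectives bounded, so the ellipsoid method performs step 1 in polynomial time.

One candidate has expected cost at most $K=R+3\lambda+C$. Here $K=O(\log(2|\mathcal Y|))$, since $L_{\rm in}\le I(X;Y_*)$. As $L\ge0$, Markov's inequality shows that this candidate costs at most $K+1$ with probability at least $1/(K+1)$. The repetitions in step 4 therefore suffice. ∎

### B. Proof of Theorem 2

We use the following form of label cover [11, 13, 14]. For every $s>0$ there is an integer $\Sigma$ for which the problem below is NP-hard. The input is a biregular bipartite graph on $(\mathcal V,\mathcal V')$ with a map $\pi_{vv'}:[\Sigma]\to[\Sigma]$ on each edge. A labeling $\sigma$ satisfies an edge if $\pi_{vv'}(\sigma_v)=\sigma_{v'}$. One must distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $s$.

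We may assume that $h_0$ is large, because enlarging $C$ makes the remaining cases vacuous. Set
$$d=\lfloor e^{h_0/2}\rfloor,\quad\Gamma=\lceil\log d\rceil,\quad s=\frac1{4d^3\Gamma^2},\quad m=|\mathcal V|,\quad Q=m^3,\quad n=m^5.$$
By taking disjoint copies of the instance, we may assume that $m$ is large in terms of $d$ and $\Sigma$.

**The model.** Let $\mathcal P=[d]\times[d]\times\mathcal V\times\mathbb Z_Q$ and $N=|\mathcal P|$. The response set consists of $\mathcal P$ and a disjoint primed copy $\mathcal P'$.

For each $t\in[d]$, draw $n$ independent *blocks* of type $t$. To draw one, choose a uniform $v'\in\mathcal V'$, independent uniform neighbors $v_1,\dots,v_d$ of $v'$, and independent uniform $i_1,\dots,i_d\in\mathbb Z_Q$. The block is
$$S=\{(t,j,v_j,i_j):j\in[d]\}.$$
Repeated blocks are counted separately. There are two kinds of queries.

- A *main* query is a tuple $(S_1,\dots,S_d)$ with one block of each type. Its response is uniform on their $d^2$ points.
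- An *auxiliary* query is a pair $(S,\sigma)$, where $\sigma\in[\Sigma]^d$ and all the values $\pi_{v_jv'}(\sigma_j)$ agree. Its response is uniform on the *auxiliary set* $\{(t,j,v_j,i_j+\sigma_j)':j\in[d]\}$.

The model has polynomial size, and $h=2\log d\le h_0$. For now, let $\mu$ be uniform on the main queries. Lemma 1 does not need full support, which we restore at the end.

**Completeness.** Suppose that $\sigma$ satisfies all edges. Let $\phi(x,y)$ be the block of $x$ containing $y$, paired with the labels $(\sigma_{v_j})_j$. Let $q$ be uniform on these $dn$ queries, and let $B_0$ send $(t,j,v,i)'$ to $(t,j,v,i-\sigma_v)$. Then $(WB_0)(Y_*|U)=1/d$ and $H(Y_*|X,U)=\log d$. By Lemma 1,
$$L^*\le\log\log m+\log(2+h_0)+C.\tag{15}$$

**Two properties of the blocks.** Suppose now that no labeling satisfies more than a fraction $s$ of the edges. We claim that the following hold with probability tending to 1.

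(i) Every point of $\mathcal P$ lies in at most $2n/(mQ)$ blocks.

(ii) Let $\psi:\mathcal P'\to\mathcal P$ be any partial map whose fibers have size at most $\Gamma$. Then at most $3n$ blocks $S$ are *hit twice*, meaning that $|\psi(T)\cap S|\ge2$ for some auxiliary set $T$.

The count in (i) is binomial with mean $n/(mQ)=m$. Chernoff's bound and a union bound prove (i).

For (ii), fix $\psi$ and order the blocks. A fresh block contains two given distinct points with probability at most $Q^{-2}$. There are at most $dn\Sigma^d$ auxiliary sets. So, conditional on all earlier blocks, a block is hit twice by a set belonging to an earlier block with probability at most
$$d^3\Sigma^dn/Q^2\le1/(2d).$$
In the reverse order, the same bound holds for later blocks.

Consider next a block's own auxiliary sets. With probability at most $d^2\Sigma/Q$, the map $\psi$ sends the $j$th point of one of them to the $j'$th point of the block for some $j'\ne j$. To handle the remaining case, define
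$$\mathcal M_j(v,i)=\{\sigma\in[\Sigma]:\psi((t,j,v,i+\sigma)')=(t,j,v,i)\}.$$
Each such list has at most $\Gamma$ elements. A double hit now requires indices $j\ne j'$ such that $\mathcal M_j(v_j,i_j)$ and $\mathcal M_{j'}(v_{j'},i_{j'})$ contain labels with the same projection to $v'$.

For fixed $j,j'$, let $p_0$ be the probability of this event. Label each $v$ by a random element of $\mathcal M_j(v,i)$, with $i$ uniform. Independently, label each $v'$ by the projection of a random element of $\mathcal M_{j'}(\bar v,\bar\imath)$, with a uniform neighbor $\bar v$ and uniform $\bar\imath$. Use arbitrary labels for empty lists. This satisfies an expected fraction at least $p_0/\Gamma^2$ of the edges, so $p_0\le\Gamma^2s$. A block is therefore hit twice by one of its own sets with probability at most
$$d^2\Sigma/Q+d^2\Gamma^2s\le1/(2d).$$

Each of the three counts (earlier, later and own) is stochastically dominated by a binomial variable of mean $n/2$. Each thus exceeds $n$ with probability at most $e^{-n/6}$. There are at most $(N+1)^N=e^{o(n)}$ partial maps, which proves (ii).

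**Soundness.** Assume (i) and (ii), and fix a design $(A,B)$. Let
$$\mathcal G=\Big\{y\in\mathcal P:\sum_{v\in\mathcal Y}B(y|v)\le\Gamma\Big\},\qquad F(S,u)=(WB)(S\cap\mathcal G\,|\,u).$$
At most $2N/\Gamma$ points of $\mathcal P$ lie outside $\mathcal G$. By (i), $\nu(y)\le2/N$ for every $y$. Hence $\nu(\mathcal G)\ge1-4/\Gamma$.

For a main query $u$, all entries of $W(\cdot|u)$ are at most $d^{-2}$, so $F(S,u)\le\Gamma/d$.

For auxiliary queries, consider $B$ restricted to rows $\mathcal P'$ and columns $\mathcal G$. Its row sums are at most 1 and its column sums are at most $\Gamma$. By integrality of the bipartite $b$-matching polytope, it is a convex combination of partial maps as in (ii). For each such map, $F(S,u)\le\Gamma/d$ unless $S$ is hit twice. By convexity, the maximum of $F(S,u)$ over auxiliary $u$ has average at most $(\Gamma+3)/d$ over the $dn$ blocks.

It follows that $\max_uF(S,u)$ has average at most $5\Gamma/d$. Call $S$ *good* if this maximum is at most $\theta=5\Gamma^2/d<1$. At most a fraction $1/\Gamma$ of the blocks are not good.

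Let $\mathcal E_1$ be the set of pairs $(x,y)$ with $x$ a main query and $y$ in a block of $x$. Let $\mathcal E_\theta$ be the subset where this block is good and $y\in\mathcal G$. Under the authentic law, $\mathcal E_1$ has probability 1 and $\mathcal E_\theta$ has probability $p\ge1-5/\Gamma$.

For $\alpha\in\{1,\theta\}$, the probability of $\mathcal E_\alpha$ under the design is $\mathbb E\sum_tF_\alpha(S_t,\tilde X)$. Here $F_1(S,u)=(WB)(S|u)$, while $F_\theta$ equals $F$ on good blocks and 0 elsewhere. Since $0\le F_\alpha\le\alpha$, we have $m^{F_\alpha/\alpha}\le1+mF_\alpha/\alpha$. For fixed $u$, property (i) gives $\sum_t\mathbb EF_\alpha(S_t,u)\le2/(mQ)$. The $S_t$ are independent under $\mu$, so
$$\log\mathbb E\exp\Big(\frac{\log m}\alpha\sum_tF_\alpha(S_t,u)\Big)\le\frac2{\alpha Q}\le1.$$
Writing $I=I(X;\tilde X)$, we obtain from (DV) that
$$\Pr\big((X,Y)\in\mathcal E_\alpha\big)\le\frac{\alpha(1+I)}{\log m}.$$
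The log-sum inequality on $\mathcal E_\theta$ and $\mathcal E_1\setminus\mathcal E_\theta$ now gives
$$L\ge\log\log m+p\log\frac1\theta-\log2-\log(1+I)+\beta_1I.$$
Since $\log(1/\theta)\le\Gamma$, we have $p\log(1/\theta)\ge\log(1/\theta)-5$. Therefore
$$L^*\ge\log\log m+\frac{h_0}2-2\log(2+h_0)-C.\tag{16}$$

**Full support.** Mix $\mu$ with weight $1/m$ of the uniform law on all queries. Averaging any $B$ with the uniform kernel raises $L$ by at most $\log2$, and bounds the divergence at each query by $\log(2|\mathcal Y|)$. For such designs the objectives under the two query laws differ by $o(1)$, by continuity of entropy on alphabets of size $\mathrm{poly}(m)$. So (15) and (16) persist with a larger $C$.

An algorithm as in Theorem 2 would separate (15) from (16), because $L$ can be evaluated on its output. This would place label cover in BPP. ∎

### C. Proof of Theorem 3

**Reduction to labels.** Responses outside $f(\mathcal X)$ can be redirected to any label without increasing $L$. A *chain* is a finite Markov chain $Z\to U\to Y$ with $Z\sim r$ and $Y$ a label. Its cost is
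$$F=\sum_zr_z\log\frac1{\Pr(Y=z|Z=z)}+\beta_1I(Z;U)+\beta_2I(U;Y).$$
A design gives the chain $f(X)\to\tilde Y\to Y$, and $F\le L$ by Jensen's inequality and data processing. Conversely, a chain with at most $k$ values of $U$ is realized with $L=F$ by submitting one representative query for each label. Thus $L^*$ is the minimum of $F$ over chains with at most $k$ internal symbols.

**Separating the rare labels.** Fix a sufficiently small $\delta$. Let $\mathcal L$ be the set of *light* labels, those with $r_z\le\delta$, and assume it is nonempty. Let $\mathcal H$ be the set of remaining *heavy* labels. A bar on a label denotes replacing every light label by one symbol $*$.

For a nonnegative vector $v$, put $|v|=\sum_{\mathcal L}v_z$ and $\mathsf H(v)=\sum_{\mathcal L}v_z\log(|v|/v_z)$. The function $\mathsf H$ is concave and homogeneous, hence superadditive. For $c\in(0,1]^{\mathcal L}$, set $m_z=r_zc_z$, $M=|m|$ and
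$$\Phi(c)=\sum_{\mathcal L}r_z\log\frac1{c_z}+\beta_1\big[\mathsf H(r)-\mathsf H(r-m)\big]+\beta_2\mathsf H(m).$$
This agrees with (5) when all labels are light.

A *core of mass $M$* is a chain $\bar Z\to\bar U\to\bar Y$ on the labels $\mathcal H\cup\{*\}$, in which one value $\circ$ of $\bar U$ has probability $M$ and forces $\bar Z=\bar Y=*$. The other values of $\bar U$ are called *shared*. The cost $\Psi$ of the core is defined like $F$, with the first sum restricted to $\mathcal H$.

A vector $c$ and a core of the same mass can be *assembled* into a chain as follows.

- A light label $z$ is sent with probability $c_z$ to its own private symbol, which is answered by $z$.
- In all other cases, follow the core conditioned on $\bar Z$ and on $\bar U\ne\circ$. Replace a response $*$ by a draw from $m/M$.

By the chain rule, the assembled chain has
$$I(Z;U)=I(\bar Z;\bar U)+\mathsf H(r)-\mathsf H(r-m),\qquad I(U;Y)=I(\bar U;\bar Y)+\mathsf H(m).$$
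Its cost is therefore at most $\Phi+\Psi$.

To save symbols, merge the private symbols of a set $T$ of light labels, and answer the merged symbol in proportion to $m_z$. Neither mutual information increases, and label $z\in T$ succeeds with probability at least $c_zm_z$. If $c_z\ge r_z^2$ on $T$, the resulting chain satisfies
$$F\le\Phi+\Psi+3\sum_{z\in T}r_z\ell_z.\tag{17}$$

**Lemma 2.** *For every chain of finite cost $F$, there are a vector $c$ and a core of the same mass, with at most $3|\mathcal H|+3$ shared values, such that $\Phi+\Psi\le F+C\delta^\gamma$.*

*Proof. Step 1: make light labels rare as responses.* Let $s$ be the law of $Y$. At most $\delta^{-1/2}$ light labels have $s_z>\sqrt\delta$. Replace each such response by an independent draw from $r$. This does not increase the information terms. It multiplies the success probability of each affected label by at least $r_z$, and lowers no other success probability. At a cost of at most $\sqrt\delta\log(1/\delta)$, we may therefore assume that $s_z\le2\sqrt\delta$ on $\mathcal L$.

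*Step 2: split off the successes.* Let $c_z=\Pr(Y=z|Z=z)$ on $\mathcal L$. Put $V=Z$ if $Y=Z\in\mathcal L$, and $V=\perp$ otherwise. Let $U'$ be a private symbol for $V$ when $V\ne\perp$, and let $U'=U$ otherwise. Obtain $\bar U$ by merging the private symbols into $\circ$.

Define the core as the Markov chain with the same pair laws $(\bar Z,\bar U)$ and $(\bar U,\bar Y)$. Write
$$p_u=\Pr(U=u),\qquad a_{uz}=\Pr(Z=z|u),\qquad b_{uz}=\Pr(Y=z|u).$$
For a heavy label $z$, the contribution $p_ua_{uz}b_{uz}$ to $\Pr(Z=Y=z)$ becomes $p_ua_{uz}b_{uz}/\Pr(V=\perp|u)$. So it does not decrease.

For light $z$, let $w_{uz}=a_{uz}(1-b_{uz})$ and $\alpha_z=(r_z-m_z)/|r-m|$. Define
$$\Delta_1=\sum_{u,\,z\in\mathcal L}p_uw_{uz}\log\frac{w_{uz}}{|w_u|\alpha_z}=|r-m|\cdot I(Z;U\mid Z\in\mathcal L,V=\perp).$$
Define $\Delta_2$ in the same way from $w'_{uz}=b_{uz}(1-a_{uz})$ and $s-m$. Either quantity is 0 if its conditioning event is null. The chain rule gives
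$$I(Z;U')=I(\bar Z;\bar U)+\mathsf H(r)-\mathsf H(r-m)+\Delta_1,$$
$$I(U';Y)=I(\bar U;\bar Y)+\mathsf H(s)-\mathsf H(s-m)+\Delta_2.$$
Since $U'$ is a function of $(U,V)$, the left sides exceed $I(Z;U)$ and $I(U;Y)$, respectively, by at most $H(V|U)$. Also $\mathsf H(s)-\mathsf H(s-m)\ge\mathsf H(m)$. Hence
$$\Phi+\Psi\le F+\beta H(V|U)-\beta_1\Delta_1-\beta_2\Delta_2.\tag{18}$$

*Step 3: bound the cost of splitting.* Put $\tau=\delta^{2\gamma}$. Let $N_1$ be the sum of $p_uw_{uz}$ over pairs with $w_{uz}\ge\tau$, and define $N_2$ likewise from $w'$. We claim that
$$N_i\le\frac{8\Delta_i}{\log(1/\delta)}+\delta^{1/4}.\tag{19}$$
For $i=1$ this is immediate if $|r-m|\le\delta^{1/4}$. Otherwise $\alpha_z\le2\delta^{1/4}$. We may write $\Delta_1$ as the $p_u$-weighted sum of the nonnegative terms $w\log(w/v)-w+v$, where $w=w_{uz}$ and $v=|w_u|\alpha_z$. When $w\ge\tau\ge\delta^{1/64}$, such a term is at least $(w/8)\log(1/\delta)$ for small $\delta$. This proves (19) for $i=1$. By Step 1, the same argument applies for $i=2$.

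Let $h_2$ denote binary entropy. Subadditivity gives $H(V|U=u)\le\sum_{\mathcal L}h_2(a_{uz}b_{uz})$. Consider one term $h_2(ab)$. By symmetry assume $a\ge b$, and put $w=a(1-b)$. If $b\le1/2$, then $ab\le w$. If $b>1/2$, then $1-ab\le3w$. We use the inequality $h_2(x)\le x\log(1/\tau)+\tau$ and distinguish three cases.

- If $w\ge\tau$, then $h_2(ab)\le4w\log(1/\tau)$.
- If $w<\tau$ and $b\le1/2$, then $a\le2\tau$, so $h_2(ab)\le h_2(a^2)\le Ca\tau\log(1/\tau)$. For each $u$, the numbers $\max(a_{uz},b_{uz})$ sum to at most 2.
- If $w<\tau$ and $b>1/2$, then $h_2(ab)\le4\tau\log(1/\tau)$. This happens for at most one $z$ for each $u$.

Summing these bounds and using (19),
$$H(V|U)\le4\log(1/\tau)(N_1+N_2)+C\tau\log(1/\tau)\le64\gamma(\Delta_1+\Delta_2)+C\delta^\gamma.$$
Since $64\beta\gamma=\min(\beta_1,\beta_2)$, inequality (18) gives $\Phi+\Psi\le F+C\delta^\gamma$.

*Step 4: reduce the number of shared values.* For a shared value $u$, let $\bar a_u$ and $\bar b_u$ be the conditional laws of $\bar Z$ and $\bar Y$. The marginals and the cost of the core depend only on $M$ and on the probability-weighted sum of the vectors
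$$\big(\bar a_u,\ \bar b_u,\ (\bar a_{uz}\bar b_{uz})_{z\in\mathcal H},\ \beta_1H(\bar a_u)+\beta_2H(\bar b_u)\big)\in\mathbb R^{3|\mathcal H|+3}.$$
By Carathéodory's theorem for cones, this sum can be represented with at most $3|\mathcal H|+3$ of them. ∎

**Proof of (b).** Take $\delta=\max_zr_z$. All labels are light, so $\Psi=0$ and one shared value suffices. Lemma 2 gives $\min\Phi\le L^*+C\delta^\gamma$.

The minimum of $\Phi$ on $(0,1]^k$ is attained, because $\Phi\to\infty$ as any $c_z\to0$. On constant vectors $\Phi=-\log c+\beta H(r)c$, so $c\equiv1$ is not a minimizer for small $\delta$. When $M<1$, the derivative $r_z^{-1}\partial\Phi/\partial c_z$ equals the right side of (4) minus its left side. It tends to $+\infty$ at a boundary point with $c_z=1$. Every minimizer is therefore interior and solves (4).

In any solution of (4), the largest coordinate satisfies $c_z\ge M\ge r_zc_z$, and hence $1/c_z\ge\beta_1\ell_z$. So
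$$\max_zc_z\le\frac1{\beta_1\log(1/\delta)}<\min\Big\{\frac12,\frac1{\beta_2}\Big\}.\tag{20}$$
On the box defined by (20), the function
$$\Phi(c)=\sum_zr_z(-\log c_z-\beta_2c_z\log c_z+\beta\ell_zc_z)+\beta_2M\log M+\beta_1\mathrm{Ent}(1-c)$$
is strictly convex. The solution of (4) is therefore unique.

By (4) and (20), $1/c_z\le\beta\ell_z+\beta_1\log2+\beta_2\log(1/c_z)$. For small $\delta$, this implies $1/c_z\le2\beta\ell_z\le1/r_z$. Assemble the chain and merge the two rarest labels, so that $k$ symbols remain. Then (17) gives $L^*\le\Phi(c)+6\delta\log(1/\delta)$.

On the box (20), both entropy terms in (5) lie between 0 and $\max_zc_z$. The remaining sum is minimized at $c_z=1/(\beta\ell_z)$, which lies in the box. This proves (6). For uniform labels, $c_z\equiv1/(\beta\log k)$ solves (4) and both entropy terms vanish. ∎

**Proof of (a).** Choose $1/\delta$ to be a sufficiently large integer, polynomial in $1/\varepsilon$.

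Every kernel $K$ with at most $\delta^{-2}$ columns has a *grid approximation* $K'\ge(1-\delta)K$, a kernel whose entries are multiples of $\delta^3$. To obtain it, round $(1-\delta)K$ up and pad each row. Replacing both kernels of a chain or core in this way multiplies success probabilities by at least $(1-\delta)^2$. It also moves the joint law by at most $2\delta$ in total variation. On alphabets of size at most $\delta^{-2}$, continuity of entropy bounds the added cost by $O(\delta\log(1/\delta))$. If $k\le\delta^{-2}$, exhaustive search over grid kernels therefore suffices.

Suppose that $k>\delta^{-2}$, and let $J=3|\mathcal H|+3\le3/\delta+3$. Apply Lemma 2 to an optimal chain. The resulting core is specified by $M$ and two kernels: the law of the shared value given $\bar Z$ and $\bar U\ne\circ$, and the law of $\bar Y$ given a shared value. We may take both on the grid. With these kernels fixed, changing $M$ by $O(\delta)$ leaves the heavy success probabilities unchanged and changes $\Psi$ by $O(\delta\log(1/\delta))$.

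Next write $\Phi(c)=\sum_{\mathcal L}r_z\varphi_z(c_z)+\chi(M)$, where
$$\varphi_z(c)=-\log c+\beta\ell_zc+\beta_1(1-c)\log(1-c)-\beta_2c\log c,$$
$$\chi(M)=\beta_1\big[|r|\log|r|-(|r|-M)\log(|r|-M)\big]+\beta_2M\log M.$$
Round each $c_z$ up to a multiple of $1/\lceil\ell_z/\delta\rceil$. This changes $M$ by at most $\delta$ and adds at most $O(\delta\log(1/\delta))$ to $\Phi$. Every positive grid value satisfies $c_z\ge\delta/(2\ell_z)\ge r_z^2$.

The integer $\sum_z\lfloor kr_zc_z/\delta\rfloor$ determines $M$ within $\delta$. For each of its at most $k/\delta+1$ values, the knapsack dynamic program finds a grid vector minimizing $\sum_zr_z\varphi_z(c_z)$. This takes time polynomial in $1/\delta$ and the input length. Combine each of these vectors with each pair of grid kernels. There are $2^{\mathrm{poly}(1/\delta)}$ such pairs, and the best combination satisfies
$$\Phi+\Psi\le L^*+C\delta^\gamma.$$

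Its assembled chain has at most $k+J$ symbols. Merge the private symbols of the $J+1$ rarest labels. These labels are light, and their mean probability is at most $1/k<\delta^2$. By concavity of $x\log(1/x)$, the last term of (17) is at most
$$3(J+1)\delta^2\log(\delta^{-2})=O(\delta\log(1/\delta)).$$
The chain now has at most $k$ symbols. It yields a design with $L\le L^*+C\delta^\gamma\le L^*+\varepsilon$. ∎
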